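# Learning Exceptions in the Limit: A Proof by One Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Dimopoulos and Kakas for their algorithm *NMLearn*, which learns default rules and, recursively, their exceptions. The setting is that of the original proof. The target is a single finite hierarchy of rules, and the classical learner returns minimal rules, sees the whole stream at every level, and converges to a rule covering its positive examples. The proof is one induction on the depth of the target, and it also shows that the limit has least depth. We then show that, in the same setting, the theorem's assumption of strict consistency can be dropped.

## 1 Introduction

Many concepts are best described by a general rule, an exception to it, an exception to that exception, and so on. Dimopoulos and Kakas [2] represent such descriptions as logic programs with priorities and learn them by repeated calls to a classical learner. Their main result [2, Theorem 11] concerns targets that form a single hierarchy and classical learners that return minimal rules. It says that if the classical learner converges to a rule covering its positive examples, then *NMLearn* identifies the target in the limit, in the sense of Gold [3], on every strictly consistent stream.

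In this paper we give a simpler proof of this theorem. The original proof, the only one we know, has three stages. It first constructs a possibly infinite sequence of limit rules. It then shows that the sequence is finite by means of a separate proposition on optimal depth. Finally it verifies the result by two case analyses on odd and even levels, one for positive examples and one for negative examples.

The basic idea here is that the recursion of the algorithm is an equivalence: a hierarchy solves a learning problem exactly when its first rule covers the positive examples and its remaining rules solve the problem posed by the exceptions. Applied to the target, this shows that the recursive call has a shorter solution. Applied in the other direction to the output, it shows that the output is correct. One induction therefore gives convergence, finiteness and correctness together, and optimal depth becomes a consequence of the proof instead of an ingredient. The same equivalence shows that strict consistency holds whenever a target hierarchy exists.

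The closest other work is that of Helmbold, Sloan and Warmuth [4], who learn nested differences $c_1-(c_2-(c_3-\cdots))$ of concepts from an intersection-closed class by taking closures of positive and negative examples in turn. They study sample sizes and numbers of mistakes. Nested differences go back to Hausdorff. Carton, Perrin and Pin [1, Theorem 5.5 and Corollary 5.6] prove that alternating closures give a shortest nested difference for a fixed set, when one exists. The view of a hierarchy as a nested difference comes from this literature. So does the comparison of a minimal rule with the corresponding rule of the target, which is also the idea behind [2, Proposition 7]. Our contribution is the reduction of the whole convergence proof to one inductive step, and the removal of strict consistency.

Learning exceptions by exchanging positive and negative examples also appears in Srinivasan, Muggleton and Bain [7]. The later FOLD algorithm [6] uses this exchange too, and is proved to terminate and to fit any finite set of examples. These guarantees do not concern convergence on a stream.

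Section 2 recalls hierarchies and Section 3 the algorithm. Section 4 contains the proof. Section 5, on which the proof does not depend, removes strict consistency and examines two conventions taken from [2].

## 2 Hierarchies in Logic Programming

The program

$$leap(x)\leftarrow div4(x),\qquad \neg leap(x)\leftarrow div100(x),\qquad leap(x)\leftarrow div400(x)$$

describes the leap years, provided that each rule overrides the earlier ones. Each body is more specific than the one before it, and the last applicable rule decides. We now fix notation for programs of this form.

Let $LE$ be the language of examples, a set of ground atoms of the target predicate $c$. Let the background knowledge $B$ be a definite program. A *rule* is a definite clause $c(x)\leftarrow b(x)$ of the classical hypothesis language. We write $[r]$ for the set of atoms of $LE$ that follow classically from $B$ and $r$, and say that $r$ *covers* them. We write $r\le s$ if $B\models\forall(\mathrm{body}(r)\to\mathrm{body}(s))$. In that case $B$ and $s$ entail $r$, so $[r]\subseteq[s]$. Two rules are *equivalent* if $r\le s$ and $s\le r$.

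**Definition 1.** *(Hierarchy)* A *hierarchy* of depth $n\ge0$ is a sequence of rules $H=(r_1,\dots,r_n)$ with $r_n\le\dots\le r_1$. It stands for the program in which the head of $r_i$ is negated for even $i$ and later rules have priority over earlier ones. We write $r\cdot H$ for the sequence $(r,r_1,\dots,r_n)$.

This is the single hierarchy language bias of [2]. As in [2, end of Section 2], an atom is a non-monotonic consequence of such a program when some rule derives it and no higher rule derives its negation. In other words, the atom is covered and the last rule covering it has a positive head. Section 5 relates this criterion to the admissibility semantics.

Requiring the signs to alternate loses nothing. From a chain with arbitrary signs we may delete every rule with the same sign as its predecessor, and then a leading negative rule, without changing which atoms are consequences.

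Let $\langle H\rangle$ be the set of atoms of $LE$ that are consequences of $B$ and $H$. Then $\langle()\rangle=\emptyset$, and for every hierarchy $r\cdot H$,

$$\langle r\cdot H\rangle=[r]\setminus\langle H\rangle. \tag{1}$$

Indeed, outside $[r]$ no rule applies. Inside $[r]$, the position of the last covering rule is one greater in $r\cdot H$ than in $H$, where we count position $0$ if there is no such rule.

**Definition 2.** *(Separation)* For $P,N\subseteq LE$, a hierarchy $H$ *separates* $(P,N)$ if $P\subseteq\langle H\rangle$ and $N\cap\langle H\rangle=\emptyset$.

The sets $P$ and $N$ may be infinite and need not exhaust $LE$. Separation is preserved when either set is made smaller.

## 3 Description of the Algorithm

A rule $r$ is *minimal* for $P$ if it covers $P$ and $r\le s$ for every rule $s$ that covers $P$. Throughout we make the standing assumption of [2, Section 4]: the classical algorithm *Classic-Learn* returns a single rule, minimal for its positive examples. *NMLearn* obtains such a rule and then learns the negative examples that the rule covers, with the two roles exchanged.

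*Example 1.* Take the three bodies of Section 2, with a background theory that records the implications between them. Let the positive years be $\{1996,2000\}$ and the negative years $\{1900,1999\}$. The first rule has body $div4(x)$ and wrongly covers $1900$. The next problem is $(\{1900\},\{1996,2000\})$, whose rule has body $div100(x)$ and wrongly covers $2000$. The third problem is $(\{2000\},\{1900\})$, whose rule has body $div400(x)$ and no exceptions. □

A *stream* is an enumeration $e_1,e_2,\dots$ of all of $LE$, labelled according to a partition $LE=E^+\cup E^-$. For $A\subseteq LE$ put $A_t=A\cap\{e_1,\dots,e_t\}$. The hypothesis at time $t$ is $\mathit{NMLearn}_t(E^+_t,E^-_t)$, computed as follows.

```
Algorithm NMLearn_t(P, N)
begin
  if P is empty then return ();
  r := Classic-Learn_t(P);
  if this is a recursive call and N ⊆ [r]
    then enumerate the exceptions and stop;
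  return r · NMLearn_t(N ∩ [r], P)
end
```

Two points need comment. First, the enumeration test of [2] asks whether $r$ covers strictly fewer members of $N$ than the parent rule does. The parent rule covers all of $N$, which gives the form above. The first call has no parent and is not tested, as in [2, Example 1]. A recursive call that passes the test hands on fewer examples than it received, so every run terminates.

Second, $\textit{Classic-Learn}_t(P)$ denotes the output of the classical learner on $e_1,\dots,e_t$, with the members of $P$ labelled positive and all others negative. This is how the levels are fed in the proof of [2, Theorem 11], where the negative examples of each level are the complement of its positive ones. Other choices are treated in Section 5.

## 4 Properties of the Algorithm

The recursion of the algorithm corresponds to the following equivalence.

**Proposition 3.** *A hierarchy $r\cdot H$ separates $(P,N)$ if and only if $P\subseteq[r]$ and $H$ separates $(N\cap[r],P)$.*

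*Proof.* By (1), both sides say that $P\subseteq[r]$, that $P\cap\langle H\rangle=\emptyset$, and that $N\cap[r]\subseteq\langle H\rangle$. □

We next recall the notions in the statement of the theorem.

**Definition 4.** *Classic-Learn partially identifies in the limit* the classical learning problem if, on every stream whose positive examples are all covered by some classical hypothesis, its output is eventually one fixed hypothesis that covers them all.

**Definition 5.** The background knowledge is *suitable* for a stream if some hierarchy separates $(E^+,E^-)$. *NMLearn identifies the stream in the limit* if its output is eventually one fixed hierarchy that separates $(E^+,E^-)$.

**Definition 6.** A stream is *strictly consistent* if no nonempty sets $P\subseteq E^+$ and $N\subseteq E^-$ have equivalent minimal rules.

**Theorem 7** (Dimopoulos and Kakas). *Suppose that Classic-Learn returns minimal rules and partially identifies in the limit the classical learning problem. Then NMLearn, run as in Section 3, identifies in the limit every strictly consistent stream for which $B$ is suitable. The limit has least depth among the hierarchies that separate $(E^+,E^-)$.*

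*Proof.* Suppose a call on $(P,N)$ finds $r$, and the next call, on $(N\cap[r],P)$, finds $r'$. Minimality gives $r'\le r$, so the rules found always form a hierarchy. The second call enumerates only if $r'$ covers $P$. This would give $r\le r'$ as well, contrary to strict consistency. We may therefore delete the enumeration test. For the resulting algorithm we prove the following claim by induction on $n$.

> Let $P,N\subseteq LE$. If a hierarchy of depth $n$ separates $(P,N)$, then for all large $t$ the call $\mathit{NMLearn}_t(P_t,N_t)$ returns one fixed hierarchy, which separates $(P,N)$ and has depth at most $n$.

If $P=\emptyset$, as it must be when $n=0$, the output is always $()$ and the claim holds. Otherwise write the given hierarchy as $s\cdot T$. By Proposition 3, $s$ covers $P$ and $T$ separates $(N\cap[s],P)$.

Apply partial identification to the stream $e_1,e_2,\dots$ with positive set $P$. For all large $t$, $\textit{Classic-Learn}_t(P_t)$ is one fixed rule $r$, and $r$ covers $P$. Since $s$ covers $P_t$, minimality gives $[r]\subseteq[s]$. Hence $T$, which has depth $n-1$, also separates $(N\cap[r],P)$.

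By induction, for all large $t$ the recursive call $\mathit{NMLearn}_t(N_t\cap[r],P_t)$ returns one fixed hierarchy $H$, which separates $(N\cap[r],P)$ and has depth at most $n-1$. So the output is eventually $r\cdot H$, and by Proposition 3 it separates $(P,N)$. This proves the claim.

The theorem is the claim for $(E^+,E^-)$ and a separating hierarchy of least depth. □

## 5 Further Discussion

Strict consistency was used only to exclude enumeration. In fact it follows from suitability.

**Proposition 8.** *If some hierarchy separates $(E^+,E^-)$, then the stream is strictly consistent.*

*Proof.* Suppose that nonempty sets $P\subseteq E^+$ and $N\subseteq E^-$ have equivalent minimal rules. Then every rule that covers one of these sets covers the other. Take a shortest hierarchy that separates $(P,N)$ or $(N,P)$. By symmetry, say it separates $(P,N)$. As $P\neq\emptyset$, it has the form $s\cdot T$, where $s$ covers $P$ and hence $N$. By Proposition 3 the shorter hierarchy $T$ separates $(N,P)$, a contradiction. □

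**Corollary 9.** *Theorem 7 holds with "strictly consistent" deleted and its other assumptions unchanged.* □

Thus the examples that fail strict consistency in [2, Section 5] necessarily lie outside the single hierarchy bias.

We turn to the input of the classical learner. The pseudocode of [2] passes it only the current pair $(P,N)$, whereas the proof in [2], which we followed, passes it the whole stream. The difference affects only how the rules are written. Any two minimal rules for $P$ are equivalent, so they cover the same atoms and lead to the same recursive call. Consequently, under the assumptions of Corollary 9, whichever negative examples are passed, the outputs are eventually correct, of least depth, and constant up to equivalence of each rule.

The outputs are eventually identical if the choice of rule depends only on $P$. The same is true if the previous hypothesis is kept whenever it still fits the examples seen, since an incorrect hypothesis is eventually refuted and every sufficiently late replacement is correct. The next example shows that some such convention is needed.

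*Example 2.* Let $B=\{p(a),\ q(f(x)),\ p(x)\leftarrow q(x)\}$, and let $LE$ contain $c(u)$ for every ground term $u$ over $a,b,f$. Allow the four bodies $\mathit{true}$, $p(x)$, $q(x)$ and $p(x)\wedge q(x)$. The last two are equivalent. Let *Classic-Learn* return a minimal rule, preferring $p(x)\wedge q(x)$ to $q(x)$ exactly when its input has odd size and does not mention $c(b)$. Every stream mentions $c(b)$, so this learner satisfies Definition 4.

Now let $E^+=\{c(a)\}$, which is described by the hierarchy with bodies $p(x)$ and $q(x)$. If the second level is shown only its own pair, its input grows forever, one example at a time, and never mentions $c(b)$. Its rule therefore alternates between the two equivalent forms. □

Finally, the criterion for consequences in Section 2 is stated in [2] without proof. For completeness we derive it from the admissibility semantics [2, 5] in the usual reading. Here $c$ occurs neither in $B$ nor in rule bodies, and a subtheory consists of all of $B$ together with some ground instances of the rules, each marked with its level.

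Call an instance *live* if its body follows from $B$. A minimal derivation of a $c$-literal uses exactly one instance, which is live. So $S'$ *attacks* $S$ exactly when they contain live instances with opposite heads and the one in $S'$ has the higher level. A subtheory is *admissible* if it is consistent and attacks all its attackers. The consequences are the literals that hold in every maximal admissible subtheory.

Call a live instance *overruled* if its head is opposite to that of a highest live instance for the same atom. Let $W$ consist of $B$ and all instances that are not overruled. A subtheory with an overruled instance is attacked by $B$ together with that highest instance, and nothing attacks this attacker. Hence every admissible subtheory lies in $W$. Moreover $W$ is consistent, and every attacker of $W$ contains an overruled instance, so $W$ attacks it. Thus $W$ is the only maximal admissible subtheory. It derives an atom of $LE$ exactly when the atom is covered and the last rule covering it has a positive head, which is the criterion.

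## 6 Conclusions and Further Work

For single hierarchies and minimal rules, the convergence theorem for *NMLearn* follows from one set-theoretic equivalence and one induction. The argument also gives the optimal depth of the limit, and the equivalence shows that strict consistency need not be assumed.

Like the original theorem, ours does not cover several rules at one level. In that case a learned rule need not lie below any single rule of the target, so the inductive step does not apply. It would be useful to find conditions on the classical learner that restore this comparison.

## References

1. O. Carton, D. Perrin and J.-É. Pin. A survey on difference hierarchies of regular languages. *Logical Methods in Computer Science*, 14(1), 2018. arXiv:1702.08023.
2. Y. Dimopoulos and A. Kakas. Learning non-monotonic logic programs: Learning exceptions. *Proc. of the European Conference on Machine Learning, ECML-95*, LNAI 912, 122–137, Springer, 1995.
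3. E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
4. D. Helmbold, R. Sloan and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.
5. A. Kakas, P. Mancarella and P. M. Dung. The acceptability semantics for logic programs. *Proc. of the 11th International Conference on Logic Programming, ICLP-94*, 504–519, MIT Press, 1994.
6. F. Shakerin, E. Salazar and G. Gupta. A new algorithm to automate inductive learning of default theories. *Theory and Practice of Logic Programming*, 17, 2017. arXiv:1707.02693.
7. A. Srinivasan, S. Muggleton and M. Bain. Distinguishing exceptions from noise in non-monotonic learning. *Proc. of the International Workshop on Inductive Logic Programming*, Japan, 1992.
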